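# Sharp iteration bounds for a primal-dual algorithm with an increasing penalty parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** Armand, Benoist, Omheni and Pateloup proposed a primal-dual quadratic penalty method in which the penalty parameter $\mu$ may grow during the inner iterations. We determine what this device achieves in the worst case. We assume bounded data with Lipschitz gradients, bounded steps and Hessian approximations, uniformly positive definite condensed matrices, and multiplier estimates that are bounded and stay away from zero. For a fixed tolerance and a fixed cap on $\mu$, the worst-case length of an inner loop started at $\mu^0$ is $\log_{3/2}\ln(1/\mu^0)+\mathrm O(1)$ for quadratic constraints. For constraints of Hölder smoothness $p\in[2,3]$, it is of order $(\mu^0)^{-1/(2p-1)}$. Further smoothness does not help: the order $(\mu^0)^{-1/5}$ is attained, from suitable starting points, on a single polynomial problem with four variables and one cubic constraint. When no floor is imposed on $\mu$, the complete algorithm has polynomial complexity for quadratic constraints and exponential worst-case complexity for $C^\infty$ problems. A variant that also uses the last rejected trial point has a doubly logarithmic inner bound in all these cases.

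**Keywords** Equality constraints · Primal-dual method · Quadratic penalty · Line search · Worst-case complexity

**Mathematics Subject Classification** 49M15 · 65K05 · 90C30 · 90C60

## 1 Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$, and its solution by the primal-dual algorithm of Armand, Benoist, Omheni and Pateloup [1]. That algorithm decreases a penalty parameter $\mu$ superlinearly while asking for little accuracy in return. It may therefore start a line search loop far from a solution and with a tiny $\mu$.

The remedy proposed in [1] is to raise $\mu$ inside the loop to $\|g(x)\|/\|y\|$, where $y$ is the current multiplier estimate. Two test problems that take 57265 and 706608 iterations without this rule are solved with 91 and 151 gradient evaluations with it. The analysis in [1] shows that the rule preserves global convergence, but it gives no iteration count. We prove that the acceleration is real, and we find its limits.

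### 1.1 Main results

Let $N$ be the length of an inner loop started with the parameter $\mu^0$. Fix the tolerance of the loop and the cap on $\mu$. Under Assumptions 1 and 2 of Section 3, the worst case as $\mu^0\to0$ is as follows.

| Constraints | Worst-case value of $N$ | Theorems |
|---|---|---|
| quadratic | $\log_{3/2}\ln(1/\mu^0)+\mathrm O(1)$ | 1 and 3 |
| cubic polynomial | $\Theta\big((\mu^0)^{-1/5}\big)$ | 1 and 4 |
| Hölder smoothness $p\in[2,3]$ | $\Theta\big((\mu^0)^{-1/(2p-1)}\big)$ | 1 and 5 |

The upper bounds hold for every backtracking strategy allowed in [1]. The last two lower bounds use exact Hessians, backtracking by a constant factor, and specially chosen starting points.

A rough calculation explains the table. A step of length $\alpha$ violates the linearized constraints by about $\alpha^2$. This costs $\alpha^4/\mu$ in the merit function, against a gain of about $\alpha$. The line search thus returns $\alpha\approx\mu^{1/3}$, and the rule replaces $\mu$ by about $\mu^{2/3}$.

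With a cubic term, the violation at a trial length $\tau$ can be $\tau^2(\tau-\alpha)$. It vanishes at the accepted length, so the rule detects nothing. Yet it excludes the longer trial steps as soon as $\alpha^5\gg\mu$. The difficulty is to make this coincidence recur at every iteration on a fixed problem, which we do by means of a self-similar Newton orbit.

Section 5 treats the complete algorithm, under the same assumptions and without a floor on $\mu$. Reaching accuracy $\varepsilon$ takes $\mathrm O(\varepsilon^{-5})$ iterations for quadratic constraints, and $\exp(\varepsilon^{-\gamma+\mathrm o(1)})$ iterations in the worst smooth case. The exponent $\gamma$ is explicit, and is about $27.9$ for the parameter values of [1].

### 1.2 Related work and motivation

Fast local convergence of quadratic penalty methods with extrapolation was studied by Gould [7]. The merit function of [1] is of the type used by Forsgren and Gill [6]. Short steps caused by constraint curvature are familiar from the Maratos effect [10, Ch. 15]. The idea of relaxing a parameter that has become too severe appears in the work of Armand, Benoist and Orban [2] on barrier methods, and in that of Birgin and Martínez [3] on augmented Lagrangians.

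The complexity results for quadratic penalties that we know of keep the parameter fixed within each subproblem, and they are polynomial in $1/\mu$. Goyens and Grapiglia [8], improving on Grapiglia [9], obtain the factors $\mu^{-1}$ and $\mu^{-1/2}$ with first and second order inner solvers. El Bourkhissi and Necoara [5] obtain the factor $\mu^{-1/2}$ by linearizing the constraints inside the penalty.

Those bounds concern a different task, because the loop studied here may return a larger parameter than it received. Indeed, resetting $\mu$ to its cap would remove all dependence on $\mu^0$, at the price of undoing the outer reductions even when this is unnecessary. Our question is what can be achieved by increases that respond to the observed infeasibility. We are not aware of earlier upper or lower iteration bounds for the rule of [1]. The technique of prescribing the iterates and then building a smooth function around them, used in Section 5, follows Cartis, Gould and Toint [4].

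### 1.3 Notation

Norms are Euclidean, $A(x)$ is the Jacobian of $g$, and $w=(x,y)$. We set

$$F(w,\mu)=\begin{pmatrix}\nabla f(x)+A(x)^\top y\\ g(x)-\mu y\end{pmatrix},\qquad \Lambda(\mu)=\log_{3/2}\ln(\mathrm e/\mu).$$

The letters $c$ and $C$ denote positive constants whose values may change from line to line. They depend only on the line search parameters and on the bound $M$ of Assumption 1. In Section 5 they may also depend on the parameters of the outer iteration. Numbered constants keep their values.

## 2 Algorithm description

For a symmetric matrix $H$, which is the Hessian of the Lagrangian or a substitute for it, define

$$J=\begin{pmatrix}H&A(x)^\top\\A(x)&-\mu I\end{pmatrix},\qquad K=H+\frac1\mu A(x)^\top A(x). \tag{2}$$

The matrix $H$ is always chosen so that the condensed matrix $K$ is positive definite. Then $J$ is nonsingular.

### 2.1 Outer iteration

We use the parameter updates of [1, Sections 2 and 5], without the floor on $\mu$ that is added there as a numerical safeguard. Let $\mu_0=0.1$, $\rho\in(0,1)$ and $\theta>0$, and let $\ell\ge1$ be an integer. Write $r_k=\|F(w_k,\mu_k)\|$.

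**Algorithm 1 (Outer iteration)**

*Step 1.* Set $\mu_k^+=\min\{\mu_k/10,\mu_k^{1.8}\}$.

*Step 2.* Form $J_k$ at $(w_k,\mu_k)$ and solve $J_k(w_k^+-w_k)=-F(w_k,\mu_k^+)$.

*Step 3.* Set
$$\varepsilon_k=\rho\max\{r_j:\max\{0,k-\ell+1\}\le j\le k\}+\theta\mu_k. \tag{3}$$

*Step 4.* If $\|F(w_k^+,\mu_k^+)\|\le\varepsilon_k$, take $(w_{k+1},\mu_{k+1})=(w_k^+,\mu_k^+)$. Otherwise take the output of Algorithm 2 with $w^0=w_k^+$, $\mu^0=\mu_k^+$, cap $\bar\mu=1/(k+1)$ and tolerance $\varepsilon_k$.

### 2.2 Inner iteration

The inner loop receives $w^0$, a tolerance $\varepsilon>0$ and parameters $0<\mu^0\le\bar\mu\le1$. It uses constants $\omega\in(0,1)$ and $\kappa\in(0,\frac12]$, and the merit function

$$\varphi_\mu(w)=f(x)+\frac1{2\mu}\|g(x)\|^2+\frac\nu{2\mu}\|g(x)-\mu y\|^2.$$

All our estimates are uniform in $\nu\in(0,1]$. They therefore cover the choice $\nu=\mu^0$ made in the experiments of [1].

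**Algorithm 2 (Inner iteration)**

*Step 1.* If $i\ge1$, let $\hat\mu^i=\|g(x^i)\|/\|y^i\|$, with $\hat\mu^i=+\infty$ when $y^i=0$, and set
$$\mu^i=\begin{cases}\max\{\mu^{i-1},\hat\mu^i\}&\text{if }\hat\mu^i\le\bar\mu,\\ \mu^{i-1}&\text{otherwise.}\end{cases} \tag{4}$$

*Step 2.* Form $J^i$ at $(w^i,\mu^i)$ and solve $J^id^i=-F(w^i,\mu^i)$. Let $\Delta_i=-\nabla\varphi_{\mu^i}(w^i)^\top d^i$.

*Step 3.* Starting from $\tau=1$, replace $\tau$ by a number in $[\kappa\tau,(1-\kappa)\tau]$ until
$$\varphi_{\mu^i}(w^i+\tau d^i)\le\varphi_{\mu^i}(w^i)-\omega\tau\Delta_i. \tag{5}$$
Denote the accepted length by $\alpha^i$.

*Step 4.* Set $w^{i+1}=w^i+\alpha^id^i$. If $\|F(w^{i+1},\mu^i)\|\le\varepsilon$, return $(w^{i+1},\mu^i)$.

The iterations performed are those with $0\le i<N$, where a priori $N\le\infty$. We use two facts from [1, Propositions 2 and 3]:

$$\varphi_{\mu^i}(w^i)\le\varphi_{\mu^{i-1}}(w^i),\qquad \Delta_i=(d_x^i)^\top K^id_x^i+\frac\nu{\mu^i}\|g(x^i)-\mu^iy^i\|^2. \tag{6}$$

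## 3 Upper bound analysis

### 3.1 Assumptions and basic results

Write $s_i=\|d_x^i\|$ and $\tilde y^i=y^i+d_y^i$, and let $M\ge1$.

**Assumption 1** *There is a convex set $\Omega$ on which $|f|$, $\|\nabla f\|$, $\|g\|$ and $\|A\|$ are at most $M$, and on which $\nabla f$ and $A$ are $M$-Lipschitz. Moreover $\|y^0\|\le M$ and, for all $i<N$,*
$$x^i,\ x^i+d_x^i\in\Omega,\qquad \max\{\|H^i\|,s_i,\|\tilde y^i\|\}\le M,\qquad K^i\succeq I/M.$$

No rank condition is imposed. When $A(x^i)$ has full row rank uniformly in $i$, the boundedness of $s_i$ and $\tilde y^i$ follows from the other conditions. Indeed, with $v=-A^\dagger g$ one has $K(d_x-v)=-\nabla f-Hv$ and $A^\top\tilde y=-\nabla f-Hd_x$. Since $y^{i+1}$ is a convex combination of $y^i$ and $\tilde y^i$, we always have $\|y^i\|\le M$.

**Assumption 2** *For $1\le i<N$, $\|y^i\|\ge1/M$.*

This excludes runs on which the rule (4) is disabled by a vanishing denominator. It is not needed for the modified rule of Section 3.3.

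**Assumption 3** *There are $p\in[2,3]$ and $L\ge0$ such that, for each $x\in\Omega$, some homogeneous quadratic map $B_x$ satisfies*
$$\|g(x+d)-g(x)-A(x)d-B_x(d)\|\le L\|d\|^p\qquad\text{whenever }x+d\in\Omega.$$

This is what we mean by Hölder smoothness $p$. Assumption 1 implies it with $p=2$ and $L=M/2$. It holds with $p=3$ when the second derivatives of $g$ are Lipschitz, and with $L=0$ when $g$ is quadratic.

Let $e_i(\tau)=g(x^i+\tau d_x^i)-g(x^i)-\tau A(x^i)d_x^i$. We omit the index $i$ when there is no ambiguity. The Newton system reads

$$Hd_x+A^\top\tilde y=-\nabla f,\qquad Ad_x=\mu\tilde y-g. \tag{7}$$

Hence, for $\tau\in[0,1]$,

$$g(x+\tau d_x)=(1-\tau)g+\tau\mu\tilde y+e(\tau),\qquad \|e(\tau)\|\le\tfrac M2\tau^2s^2. \tag{8}$$

Since $\|Ad_x\|^2/\mu=d_x^\top(K-H)d_x\le(1+M^2)\,d_x^\top Kd_x$, formula (6) gives

$$\Delta\ge s^2/M,\qquad \Delta\ge c\|Ad_x\|^2/\mu. \tag{9}$$

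We call iteration $i$ *centered* if $\|g(x^i)\|\le M\mu^i$. The next three lemmas use the rule (4) only through the fact that $\{\mu^i\}$ is nondecreasing and at most $1$.

**Lemma 1** *Under Assumption 1, the following hold.*

(i) *We have $\alpha^i\ge c\mu^i$. If $\|g(x^i)\|\ge2M\mu^i$, then $\mu^i\alpha^i\Delta_i\ge c\|g(x^i)\|^4$.*

(ii) *There is a constant $\tau_0\in(0,1)$ such that, if iteration $i$ is centered and rejects a length $\tau\le\tau_0$, then $s_i>0$ and $\|e_i(\tau)\|^2\ge c\mu^i\tau s_i^2$.*

*Proof* Let $r=g-\mu y$. Its value at $w+\tau d$ is $(1-\tau)r+e(\tau)$. Expanding the squares and using (6), we obtain

$$\begin{aligned}\varphi_\mu(w+\tau d)-\varphi_\mu(w)={}&-\tau\Delta+\frac{\tau^2}2\big(\Delta-d_x^\top Hd_x\big)+R_f\\&+\frac1\mu\big(g+\tau Ad_x+\nu(1-\tau)r\big)^\top e(\tau)+\frac{1+\nu}{2\mu}\|e(\tau)\|^2,\end{aligned}$$

where $|R_f|\le M\tau^2s^2/2$. The vector multiplying $e(\tau)/\mu$ has norm at most $2\|g\|+2M\mu$. A rejected length $\tau\le1-\omega$ therefore satisfies

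$$\frac{1-\omega}2\,\tau\Delta<C\tau^2s^2\Big(1+\frac{\|g\|}\mu\Big)+\frac{\|e(\tau)\|^2}\mu. \tag{10}$$

In particular $s>0$. The right-hand side is at most $C\tau^2s^2/\mu$, so $\tau\ge c\mu\Delta/s^2\ge c\mu$. If $\|g\|\ge2M\mu$, then (7) gives $\|Ad_x\|\ge\|g\|/2$. By (9), we then have $\mu\Delta\ge c\|g\|^2$, and so $\tau\ge c\|g\|^2$.

Now either $\alpha\ge\kappa(1-\omega)$, or $\alpha\ge\kappa\tau$ for a rejected $\tau\le1-\omega$. This proves (i).

At a centered iteration, the first term on the right of (10) is at most $C\tau^2\Delta$. For small $\tau_0$ it is at most half of the left-hand side, and (ii) follows from (9). □

The merit function gives very little weight to the multipliers. The next lemma recovers control of the full residual.

**Lemma 2** *Under Assumption 1, for $0\le j\le l<N-1$,*
$$\varepsilon^2\sum_{i=j}^l\alpha^i\le C\Big(1+\sum_{i=j}^l\alpha^i\Delta_i\Big).$$

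*Proof* By (7),
$$\nabla f(x^i)+A(x^i)^\top y^{i+1}=(1-\alpha^i)\big(\nabla f(x^i)+A(x^i)^\top y^i\big)-\alpha^iH^id_x^i.$$
Together with Lipschitz continuity and (8), this yields
$$\|F(w^{i+1},\mu^i)-(1-\alpha^i)F(w^i,\mu^i)\|\le C\alpha^is_i.$$

Put $a_i=\|F(w^i,\mu^i)\|^2$ and $b_i=\|F(w^{i+1},\mu^i)\|^2$. Convexity of the square gives $b_i\le(1-\alpha^i)a_i+C\alpha^is_i^2$. Using this inequality twice, we get
$$\alpha^ib_i\le\alpha^ia_i+C\alpha^is_i^2\le a_i-b_i+2C\alpha^is_i^2.$$
The residuals and the multipliers are bounded, so $a_{i+1}\le b_i+C(\mu^{i+1}-\mu^i)$. It remains to sum over $i$, using (9) and the fact that $b_i>\varepsilon^2$ for $i<N-1$. □

The following counting lemma is the source of the double logarithm.

**Lemma 3** *Let Assumption 1 hold, and let the iterations $j,\dots,l$ be centered, with $l<N$. Suppose that $a\in(0,1]$ has the following property: whenever $j\le i<l$ and $\alpha^i<a$, the last length $\tau$ rejected at iteration $i$ satisfies*
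$$\|e_i(\tau)\|\le4M\mu^{i+1}/\kappa^2. \tag{11}$$
*Then*
$$l-j\le\Lambda(\mu^0)+C+\frac Ca\sum_{i=j}^{l-1}\alpha^i.$$

*Proof* We follow the quantity $q_i=1+s_i^2/\mu^i$.

*Part 1. An arbitrary iteration.* Let $j\le i<l$, and mark the quantities of iteration $i+1$ with a prime. By (7),
$$d_x'^\top K'd_x'=-d_x'^\top(\nabla f'+A'^\top\tilde y^i)-(A'd_x')^\top(\tilde y'-\tilde y^i)+\|A'd_x'\|^2/\mu'.$$
Since iteration $i+1$ is centered, $\|A'd_x'\|\le2M\mu'$. Equation (7) at iteration $i$ and Lipschitz continuity give $\|\nabla f'+A'^\top\tilde y^i\|\le Cs_i$. Thus $s_{i+1}^2\le Cs_is_{i+1}+C\mu^{i+1}$, and so
$$q_{i+1}\le C(1+s_i^2/\mu^{i+1})\le Cq_i. \tag{12}$$

*Part 2. A short iteration.* Call $i\in[j,l)$ *short* if $\alpha^i<c_1a$, where $c_1\le\kappa\tau_0$ is fixed below. The last length rejected at such an iteration satisfies $\tau\le c_1/\kappa$. Let $Q=s_i^2/\mu^i$. Lemma 1(ii) and (8) give $\tau^3Q\ge c$. Then (11) and Lemma 1(ii) give
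$$\frac{\mu^{i+1}}{\mu^i}\ge c\,\frac{\|e_i(\tau)\|}{\mu^i}\ge c(\tau Q)^{1/2}\ge cQ^{1/3}.$$

In view of (12), there is $C_1\ge1$, independent of $c_1$, such that $q_{i+1}\le C_1q_i$ for all $i\in[j,l)$ and $q_{i+1}\le C_1q_i^{2/3}$ for short $i$. Since $Q\ge c\tau^{-3}$, we can fix $c_1$ so that short iterations also satisfy $q_i\ge C_1^3\mathrm e^{3/2}$.

*Part 3. Counting.* Define
$$P_i=\log_{3/2}\max\{1,\ln(q_i/C_1^3)\}\ge0.$$
A short iteration satisfies $\ln(q_{i+1}/C_1^3)\le\frac23\ln(q_i/C_1^3)$, hence $P_{i+1}\le P_i-1$. Any other iteration satisfies $P_{i+1}\le P_i+\log_{3/2}(1+\ln C_1)$, and there are at most $(c_1a)^{-1}\sum_{i=j}^{l-1}\alpha^i$ of those. Finally, $q_j\le1+M^2/\mu^0$ gives $P_j\le\Lambda(\mu^0)+C$. The bound follows. □

### 3.2 Iteration bound

**Theorem 1** *Under Assumptions 1–3, Algorithm 2 terminates, and*
$$N\le\Lambda(\mu^0)+\frac C{\bar\mu^4}+\frac C{\varepsilon^2}\left(\frac1{\bar\mu^2}+\Big(\frac{L^2}{\mu^0}\Big)^{1/(2p-1)}\right).$$

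*Proof* If an iteration $i\ge1$ is not centered, then $\hat\mu^i>\bar\mu$. By (4) and Assumption 2, such an iteration satisfies
$$\mu^i=\mu^{i-1}\qquad\text{and}\qquad\|g(x^i)\|>\bar\mu/M. \tag{13}$$

*Part 1. The initial phase.* Let $j\ge1$ be the first iteration with $\|g(x^j)\|\le2M\mu^j$, and let $j=N$ if there is none. For $1\le i<j$, (13) applies and $\mu^i=\mu^0$. By Lemma 1(i), each of these iterations decreases $\mu^0\varphi_{\mu^0}$ by at least $c\bar\mu^4$. This function stays in $[-C,C]$ along the iterates, so $j\le C\bar\mu^{-4}$. We may now suppose that $j<N$.

*Part 2. Iterations with a large parameter.* The definition of $j$ gives $\varphi_{\mu^j}(w^j)\le C$. From (5), (6), the bound $f\ge-M$ and Lemma 2, we deduce
$$\|g(x^i)\|^2\le C\mu^i\quad(j\le i<N),\qquad\sum_{j\le i<N-1}\alpha^i\le C\varepsilon^{-2}. \tag{14}$$
By (13) and (14), there is $c_2>0$ such that every iteration $i\ge j$ with $\mu^i<c_2\bar\mu^2$ is centered. These iterations form an interval $I$, possibly empty. The other iterations $i\ge j$ have $\alpha^i\ge c\bar\mu^2$ by Lemma 1(i), so their number is at most $1+C\varepsilon^{-2}\bar\mu^{-2}$.

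*Part 3. The interval $I$.* We verify the hypothesis of Lemma 3 with
$$a=\min\big\{\kappa\tau_0,\ c_3(\mu^0/L^2)^{1/(2p-1)}\big\},$$
where the second entry is $+\infty$ if $L=0$. Suppose that $i,i+1\in I$ and $\alpha=\alpha^i<a$. The last rejected length $\tau$ satisfies $\alpha\le\tau\le\alpha/\kappa$.

The quadratic part of $e$ is homogeneous, so Assumption 3 gives
$$\|e(\alpha)-(\alpha/\tau)^2e(\tau)\|\le2L(\alpha/\tau)^2\tau^ps^p.$$
If $c_3$ is small enough, Lemma 1(ii) gives
$$(4L\tau^ps^p)^2\le CL^2\tau^{2p-1}\cdot\tau s^2\le\|e(\tau)\|^2.$$
Consequently $\|e(\alpha)\|\ge\frac12\kappa^2\|e(\tau)\|$. Both iterations are centered, so (8) yields $\|e(\alpha)\|\le2M\mu^{i+1}$. This proves (11).

Lemma 3 and (14) now show that $I$ has at most $\Lambda(\mu^0)+C+C\varepsilon^{-2}/a$ elements. Adding the three counts completes the proof. □

### 3.3 A rule that uses the rejected point

Assumption 3 served only to pass information from the rejected trial point to the accepted one. But the line search has already evaluated $g$ at the rejected point. Let $\bar x^i$ be the last primal point rejected at iteration $i-1$, with $\bar x^i=x^i$ if there is none. Replace (4) by

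$$\mu^i=\max\left\{\mu^{i-1},\ \min\left\{\bar\mu,\ \frac{\max\{\|g(x^i)\|,\|g(\bar x^i)\|\}}{\|y^i\|}\right\}\right\}, \tag{15}$$

where the quotient is $+\infty$ if $y^i=0$.

**Theorem 2** *Under Assumption 1 alone, Algorithm 2 with the rule (15) satisfies*
$$N\le\Lambda(\mu^0)+C(1+\varepsilon^{-2}\bar\mu^{-2}).$$

*Proof* We have
$$\varphi_\mu=f-\nu y^\top g+\frac{1+\nu}{2\mu}\|g\|^2+\frac{\nu\mu}2\|y\|^2.$$
The updates of $\mu$ can therefore raise the merit function by at most $M^2/2$ in total.

Each iteration $i\ge1$ has either $\mu^i=\bar\mu$ or $\max\{\|g(x^i)\|,\|g(\bar x^i)\|\}\le M\mu^i$. In both cases for $i=1$, we get $\varphi_{\mu^1}(w^1)\le C/\bar\mu$. Lemma 2 then gives $\sum_{1\le i<N-1}\alpha^i\le C\varepsilon^{-2}/\bar\mu$.

By Lemma 1(i), at most $1+C\varepsilon^{-2}\bar\mu^{-2}$ iterations $i\ge1$ have $\mu^i=\bar\mu$. The others form an interval of centered iterations. For $i$ and $i+1$ in this interval, (8) shows that the last rejected length, if any, satisfies
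$$\|e_i(\tau)\|\le\|g(\bar x^{i+1})\|+M\mu^i\le2M\mu^{i+1}.$$
Lemma 3 applies with $a=1$. □

## 4 Lower bound analysis

We return to the rule (4) and show that the dependence on $\mu^0$ in Theorem 1 cannot be improved.

### 4.1 Problems in graph form

Our examples have one constraint, variables $x=(u,z)\in\mathbb R^{n-1}\times\mathbb R$, and the form

$$g(x)=z-h(u),\qquad f(x)=\psi(u)-g(x). \tag{16}$$

The constraint gradient has norm at least $1$ everywhere. At a point $w=(u,z,1)$, the Hessian of the Lagrangian is $\operatorname{diag}(\nabla^2\psi(u),0)$, and

$$F(w,\mu)=(\nabla\psi(u),\,0,\,g-\mu),\qquad\varphi_\mu(w)=\psi(u)+\frac{1+\nu}{2\mu}(g-\mu)^2-\frac\mu2. \tag{17}$$

**Lemma 4** *Let $w=(u,z,1)$ and $H=\operatorname{diag}(G,0)$ with $G\succ0$. Then $K\succ0$, and for every $\mu'$ the solution of $Jd=-F(w,\mu')$ satisfies*
$$d_y=0,\qquad d_u=-G^{-1}\nabla\psi(u),\qquad g(x+\tau d_x)=(1-\tau)g(x)+\tau\mu'-E(\tau),$$
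*where $E(\tau)=h(u+\tau d_u)-h(u)-\tau\nabla h(u)^\top d_u$. If in addition $g(x)=\mu'=\mu$, then $\Delta=-\nabla\psi(u)^\top d_u$ and*
$$\varphi_\mu(w+\tau d)-\varphi_\mu(w)=\psi(u+\tau d_u)-\psi(u)+\frac{1+\nu}{2\mu}E(\tau)^2. \tag{18}$$

*Proof* The quadratic form of $K$ is $d_u^\top Gd_u+(d_z-\nabla h^\top d_u)^2/\mu$. The row of the system associated with $z$ gives $d_y=0$. The other rows then give $Gd_u=-\nabla\psi$ and $Ad_x=\mu'-g$. The last assertions follow from (17). □

For $\mu\le1$, the matrices $K$ are uniformly positive definite as soon as the matrices $G$ are and $\nabla h$ is bounded.

### 4.2 Quadratic constraints

The lower bound in this case holds for a whole class of problems and for every admissible line search.

**Theorem 3** *Let Assumptions 1 and 2 hold. Let $g$ be quadratic, with $g(x+d)=g(x)+A(x)d+B(d)$, and suppose that*
$$\|B(d)\|+\|A(x)d\|^2\ge\|d\|^2/M\qquad(x\in\Omega,\ d\in\mathbb R^n). \tag{19}$$
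*Suppose also that $\|g(x^0)\|\le M\mu^0$, and that $\|\nabla f(x^0)+A(x^0)^\top y\|\ge2\varepsilon$ for all $y$. Then $N\ge\Lambda(\mu^0)-C'$, where $C'$ depends only on $M$, $\varepsilon$ and $\bar\mu$.*

*Proof* Consider a centered iteration $i$, and put $t=\|x^{i+1}-x^i\|$. The decrease of the merit function gives $\|g(x^{i+1})\|^2\le C\mu^i(t+\mu^i)$. On the other hand, (7), (8) and (19) give $t^2\le C(\|g(x^{i+1})\|+\mu^i)$. Hence $t^4\le C\mu^i(t+\mu^i)$. Using Assumption 2, we find $C_2\ge1$ such that
$$t\le C(\mu^i)^{1/3},\qquad\hat\mu^{i+1}\le C_2(\mu^i)^{2/3}\quad\text{if }i+1<N. \tag{20}$$

Choose $\eta\in(0,\frac14]$ with $C_2^3\eta\le\bar\mu$. If $\mu^0>\eta$, the claim holds with $C'=\Lambda(\eta)$. Otherwise let $a_i=(\mu^0)^{(2/3)^i}$, and let $j$ be the last index with $a_j\le\eta$. By (4), (20) and induction, every iteration $i\le\min\{j,N-1\}$ is centered and has $\mu^i\le C_2^3a_i$.

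Suppose that $N\le j$. Since $a_i\le a_{i+1}/2$ for $i<j$, summing (20) gives $\|x^N-x^0\|\le C\eta^{1/3}$. The final residual is then at least $2\varepsilon-C\eta^{1/3}$. This exceeds $\varepsilon$ if $\eta$ was chosen small enough, a contradiction. Thus $N\ge j+1$, and $(3/2)^{j+1}>\ln(1/\mu^0)/\ln(1/\eta)$ gives the result. □

Condition (19) holds for spheres and for orthogonality constraints $X^\top X=I$. For an explicit instance of the theorem, take (16) with $\psi(u)=u^2/2$, $h(u)=u^2$, exact Hessians, $w^0=(1,1+\mu^0,1)$ and $\varepsilon=1/5$. By Lemma 4, $y^i=1$, $u^i\in[0,1]$ and $g(x^i)$ stays bounded. All the hypotheses therefore hold uniformly in $\mu^0$.

For comparison, suppose that $\mu$ is frozen under the hypotheses of Theorem 3. Then $\|g(x^i)\|^2\le C\mu^0$ throughout, and (19) limits each displacement to $C(\mu^0)^{1/4}$. This crude estimate already gives $N\ge c\varepsilon(\mu^0)^{-1/4}$. On these problems the rule (4) thus replaces a power of $1/\mu^0$ by a double logarithm.

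### 4.3 A cubic constraint

In the remaining examples, the trial lengths are $1,\beta,\beta^2,\dots$ for a fixed $\beta\in[\kappa,1-\kappa]$. Consider (16) with $u\in\mathbb R^3$ and

$$\psi(u)=\tfrac12(u_1^2+u_2^2)^2+\tfrac12(u_3-u_1^2-u_2^2)^2,\qquad h(u)=u_1u_3-u_2^3. \tag{21}$$

**Theorem 4** *Apply Algorithm 2 to (16), (21) with exact Hessians, backtracking factor $\beta$ and $\varepsilon=1/4$. For every sufficiently small $\mu^0$ there is a starting point such that, for all $\nu$ and $\bar\mu$, the parameter is never increased and*
$$N\ge c\,(\mu^0)^{-1/5}.$$
*Assumptions 1–3 hold along these runs, with $p=3$ and with $M$ and $L$ independent of $\mu^0$.*

*Proof* We construct a curve that is invariant under a damped Newton step, and then show that the line search selects exactly this step.

*Part 1. An invariant parabola.* For $\sigma\in(0,0.1]$, set
$$\delta=\frac{\sigma(1+\sigma)}{1-\sigma},\qquad\alpha=(3+\sigma)\delta.$$
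Every $\alpha\in(0,\frac13]$ is obtained in this way. Note that $(1-\sigma)(2-\delta)=2-3\sigma-\sigma^2$. For an angle $\vartheta$ to be chosen, consider the points
$$u(R)=\big(R\cos\vartheta,\ R\sin\vartheta,\ (1-\sigma)R^2\big),\qquad R>0.$$

In the orthonormal basis formed by the radial, vertical and angular directions, we have at $u(R)$
$$\nabla\psi=\begin{pmatrix}2(1+\sigma)R^3\\-\sigma R^2\\0\end{pmatrix},\qquad\nabla^2\psi=\begin{pmatrix}(10+2\sigma)R^2&-2R&0\\-2R&1&0\\0&0&2(1+\sigma)R^2\end{pmatrix}. \tag{22}$$
The leading $2\times2$ block has determinant $(6+2\sigma)R^2$. The Hessian is therefore positive definite, uniformly for $R\in[\frac25,1]$ and $\sigma\in(0,0.1]$. In the same basis, the Newton direction is
$$d_u=-\frac1{3+\sigma}\big(R,\ (2-3\sigma-\sigma^2)R^2,\ 0\big).$$

Put $t=\tau/(3+\sigma)$. In the original coordinates,
$$u(R)+\tau d_u=\Big((1-t)R\cos\vartheta,\ (1-t)R\sin\vartheta,\ (1-\sigma)R^2\big(1-(2-\delta)t\big)\Big). \tag{23}$$
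For $\tau=\alpha$ we have $t=\delta$, so that
$$u(R)+\alpha d_u=u\big((1-\delta)R\big). \tag{24}$$

*Part 2. The choice of the angle.* Substituting (23) into $h$ gives
$$E(\tau)=R^3t^2\big[(1-\sigma)(2-\delta)\cos\vartheta-(3-t)\sin^3\vartheta\big].$$
By the intermediate value theorem, there is $\vartheta\in(0,\pi/2)$ with
$$(1-\sigma)(2-\delta)\cos\vartheta=(3-\delta)\sin^3\vartheta.$$
This angle does not depend on $R$. It satisfies $\sin\vartheta\ge\frac12$, because $(1-\sigma)(2-\delta)\ge1.69$. With this choice,
$$E(\tau)=\frac{R^3\sin^3\vartheta}{(3+\sigma)^3}\,\tau^2(\tau-\alpha). \tag{25}$$

*Part 3. The line search.* Suppose that the current iterate has $u=u(R)$ with $R\in[\frac25,1]$, $y=1$ and $g=\mu=\mu^0$. By (22), we have $c\le\Delta\le C$ and
$$|\psi(u+\tau d_u)-\psi(u)+\tau\Delta|\le C\tau^2\qquad(0\le\tau\le1). \tag{26}$$
Since $E(\alpha)=0$, (18) shows that $\alpha$ passes the test (5) when it is small enough.

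For $\alpha/\beta\le\tau\le1$, (25) gives $E(\tau)\ge c\tau^3$. The change in the merit function is then at least $c\tau^6/\mu^0-C\tau$. This is positive if $\alpha^5\ge C_3\mu^0$, for a suitable constant $C_3$.

Let $\alpha$ be the smallest power of $\beta$ with $\alpha^5\ge C_3\mu^0$, and choose $\sigma$ and $\vartheta$ accordingly. Then $\alpha\le C(\mu^0)^{1/5}$, and the line search returns exactly $\alpha$. By Lemma 4, the next iterate again has $y=1$ and $g=\mu^0$. The rule (4) therefore leaves the parameter unchanged.

*Part 4. The length of the run.* Start from $u^0=u(1)$, $z^0=h(u^0)+\mu^0$ and $y^0=1$. By (17) and (22), the residual at $u(R)$ is
$$R^2\sqrt{4(1+\sigma)^2R^2+\sigma^2}.$$
It is below $\frac14$ for $R\le\frac25$. Hence Part 3 applies at every iteration performed, and (24) gives $u^i=u((1-\delta)^i)$. The residual exceeds $\frac14$ for $R>\frac12$, so $1-N\delta\le(1-\delta)^N\le\frac12$. Therefore $N\ge1/(2\delta)\ge1/\alpha$.

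All trial points lie in a fixed ball, the multipliers equal $1$, and the Hessians (22) are uniformly positive definite. Assumptions 1–3 follow. □

The proof applies to any update that leaves $\mu$ unchanged when $g(x)=\mu y$.

The degeneracy of the minimizer of (21) plays no role, since all trial points satisfy $u_1^2+u_2^2>1/16$. Let $\zeta$ be smooth, nondecreasing and constant on $[1/16,\infty)$, with $\zeta'(0)>0$. Adding $\zeta(u_1^2+u_2^2)$ to $\psi$ does not change the runs. It produces a problem whose only stationary point satisfies the second order sufficient conditions.

### 4.4 Hölder constraints

**Theorem 5** *Let $p\in[2,3]$ and $L\in(0,1]$, and let $\mu^0/L^2$ be sufficiently small. There are a problem with $n=2$, $m=1$ and a starting point for which Algorithm 2, with exact Hessians, backtracking factor $\beta$ and $\varepsilon=1/4$, satisfies*
$$N\ge c\,(L^2/\mu^0)^{1/(2p-1)}.$$
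*Assumptions 1–3 hold with these values of $p$ and $L$, and with an absolute constant $M$.*

*Proof* Let $\chi(t)=\cos\pi t-\frac2\pi\sin\pi t$. It satisfies $\chi(t+1)=-\chi(t)$ and $|\chi^{(j)}|\le1.2\pi^j$ for all $j\ge0$. For a small power $\alpha$ of $\beta$, take (16) with
$$\psi(u)=\mathrm e^{-u},\qquad h(u)=\frac L{12}\,\alpha^p\chi(u/\alpha).$$
The function $h$ and its first two derivatives are bounded by absolute constants. For an increment $t$, the second order Taylor remainder of $\chi$ is at most $12\min\{t^2,|t|^3\}\le12|t|^p$. This gives Assumption 3.

Consider an iterate with $u=i\alpha\le\ln4$, $y=1$ and $g=\mu=\mu^0$. Then $d_u=1$, $\Delta\in[\frac14,1]$, the estimate (26) holds, and
$$E(\tau)=(-1)^i\frac L{12}\,\alpha^pD(\tau/\alpha),\qquad D(t)=\chi(t)-1+2t.$$
Since $D(1)=0$, the length $\alpha$ passes (5) when it is small.

Next, $D'(t)=2-2\cos\pi t-\pi\sin\pi t$ is positive on $(1,2)$, and $D(t)\ge0.9t$ for $t\ge2$. Thus $D(t)\ge ct$ for $t\ge1/\beta$. For $\alpha/\beta\le\tau\le1$, the change (18) is therefore at least $cL^2\alpha^{2p-2}\tau^2/\mu^0-C\tau$. This is positive if $L^2\alpha^{2p-1}\ge C_4\mu^0$, for a suitable constant $C_4$.

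Take the smallest power $\alpha$ of $\beta$ with this property, and start from $u=0$, $g=\mu^0$, $y=1$. By induction, $u^i=i\alpha$, $y^i=1$ and $g(x^i)=\mu^i=\mu^0$. The residual is $\mathrm e^{-i\alpha}$, so $N\ge1/\alpha$. Assumptions 1 and 2 are verified as in Theorem 4. □

## 5 Overall algorithm

It remains to see whether the outer iteration can produce the small values of $\mu^0$ considered above. Let $T(\varepsilon)$ be the total number of outer and inner iterations performed until a point with $\|F(w,0)\|\le\varepsilon$ is generated. Define
$$\gamma=\frac{\ell\ln1.8}{\ln(1/\rho)}.$$
The values $\rho=0.9$ and $\ell=5$ of [1] give $\gamma\approx27.9$.

**Assumption 4** *We have $r_0\le M$ and $\|y_k\|\le M$ for all $k$. Assumptions 1 and 2 hold with the same $M$ in every call of Algorithm 2.*

**Theorem 6** *The following hold for all sufficiently small $\varepsilon$.*

(i) *Under Assumption 4, $T(\varepsilon)\le C\varepsilon^{-5}$ if $g$ is quadratic. The same bound holds for general $g$ if the rule (15) is used.*

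(ii) *Under Assumption 4, with the rule (4), $\ln T(\varepsilon)\le C\varepsilon^{-\gamma}\ln(1/\varepsilon)$.*

(iii) *There are a $C^\infty$ problem with $n=4$ and $m=1$, depending on $\varepsilon$, and a run with the rule (4) and backtracking factor $\beta$, such that $\ln T(\varepsilon)\ge c\varepsilon^{-\gamma}$. The derivatives of each positive order are bounded independently of $\varepsilon$, and Assumption 4 holds with $M$ independent of $\varepsilon$. The first $\exp(c\varepsilon^{-\gamma})$ iterations use exact Hessians.*

*Proof*

*Part 1. Proof of (i).* We have $\mu_k\le2/(k+1)$ and $r_{k+1}\le\varepsilon_k$. By (3) and induction, $r_k\le C$. Choose $k_0\ge\ell$ such that
$$\rho\,\frac{k+2}{k-\ell+2}\le\frac{1+\rho}2\qquad(k\ge k_0).$$
Then choose $C_5\ge8\theta/(1-\rho)$ such that $(k+1)r_k\le C_5$ for $k\le k_0$. This inequality extends to all $k$ by induction, since (3) gives
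$$(k+2)r_{k+1}\le\tfrac{1+\rho}2C_5+4\theta\le C_5.$$
As $\|F(w_k,0)\|\le r_k+M\mu_k$, at most $C/\varepsilon$ outer iterations start with $\|F(w_k,0)\|>\varepsilon$. At each of them, $\varepsilon_k\ge c\varepsilon$ and $\bar\mu\ge c\varepsilon$.

Put $\Gamma_k=3+\ln(1/\mu_k)$ and $\Gamma_k^+=3+\ln(1/\mu_k^+)$. Step 1 of Algorithm 1 and the inequality $\mu_{k+1}\ge\mu_k^+$ give
$$\Gamma_{k+1}\le\Gamma_k^+\le1.8\,\Gamma_k. \tag{27}$$
Hence $\Lambda(\mu_k^+)\le C(k+1)$. By Theorem 1 with $L=0$, or by Theorem 2, each call costs at most $C\varepsilon^{-4}$ iterations. This proves (i).

*Part 2. Proof of (ii).* Let $\mu_*=\varepsilon/(2M+2\theta/(1-\rho))$, which is less than $\mu_0$ for small $\varepsilon$. Let $k$ satisfy $\|F(w_k,0)\|>\varepsilon$, and let $j\le k$ be the last index with $\mu_j>\mu_*$.

Suppose that $j<k$. From (3) and the boundedness of the residuals, an induction gives
$$r_i-\frac{\theta\mu_*}{1-\rho}\le C\rho^{(i-j-1)/\ell}\qquad(0\le i\le k).$$
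It follows that $\varepsilon<\varepsilon/2+C\rho^{(k-j-1)/\ell}$, and thus $1.8^{k-j}\le C\varepsilon^{-\gamma}$. The last bound is also true if $j=k$.

By (27), $\Gamma_k^+\le1.8^{k-j+1}\Gamma_j\le C\varepsilon^{-\gamma}\ln(1/\varepsilon)$. Theorem 1 with $p=2$ bounds the cost of the call by $C\varepsilon^{-4}(\mu_k^+)^{-1/3}$. There are at most $C/\varepsilon$ calls, which proves (ii).

*Part 3. The problem for (iii).* Let $b_k=\rho^{\lceil k/\ell\rceil}$, and let $\bar k$ be the last index with $b_{\bar k}>\varepsilon$. Then $1.8^{\bar k+1}\ge c\varepsilon^{-\gamma}$. Let $\tilde\mu$ be the result of $\bar k+1$ successive applications of Step 1 to $\mu_0$, so that
$$\tilde\mu\le10^{-1.8^{\bar k+1}}\le\exp(-c\varepsilon^{-\gamma}).$$
Let $u^0$ be the point constructed in Theorem 4 for $\mu^0=\tilde\mu$. By (23), the trial points of that run satisfy $\|u\|<2$.

For $0\le k\le\bar k$, set
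$$v_k=\Big(4+\frac1{k+1},0,0\Big),\qquad\delta_k=\frac1{2(k+2)^2},$$
and let $v_{\bar k+1}=u^0$. The balls $B(v_k,\delta_k)$ and $B(0,3)$ are pairwise disjoint. Fix a $C^\infty$ function $\xi$ that equals $1$ on $B(0,\frac23)$ and is supported in $B(0,1)$. With $\psi$ and $h$ as in (21), we use the problem (16) defined by

$$\begin{aligned}\psi_\varepsilon(u)&=\xi(u/3)\,\psi(u)+\sum_{k=0}^{\bar k}\xi\Big(\frac{u-v_k}{\delta_k}\Big)\frac{b_k\|u-v_{k+1}\|^2}{2\|v_k-v_{k+1}\|},\\ h_\varepsilon(u)&=h(u^0)+\xi(u/3)\big(h(u)-h(u^0)\big).\end{aligned}$$

The derivatives of order $j$ of the $k$th summand are at most $b_k(k+2)^{2j+2}$ times a constant depending on $j$. Since $b_k$ decays geometrically and the supports are disjoint, $\psi_\varepsilon$, $h_\varepsilon$ and their derivatives of each order are bounded independently of $\varepsilon$.

*Part 4. The run for (iii).* Start from $u=v_0$, $g=\mu_0$ and $y=1$. At $v_k$, the gradient of $\psi_\varepsilon$ has norm $b_k$, the Hessian is positive definite, and the Newton step leads to $v_{k+1}$. Moreover, $\nabla h_\varepsilon(v_k)=0$ and $h_\varepsilon(v_k)=h_\varepsilon(v_{k+1})$, so $E(1)=0$. By Lemma 4, the point $w_k^+$ has $u=v_{k+1}$, $g=\mu_k^+$ and $y=1$.

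By induction, $r_k=b_k$ and $\varepsilon_k=b_{k+1}+\theta\mu_k$ for $k\le\bar k$, and the steps with $k<\bar k$ are accepted. At $k=\bar k$, the new residual is at least $2$, whereas $\varepsilon_{\bar k}\le\frac14$. Algorithm 2 is thus called from the starting point of Theorem 4, with $\mu^0=\tilde\mu$. It performs at least $c\tilde\mu^{-1/5}$ iterations during which the gradient of the Lagrangian has norm above $\frac14$. At the earlier outer iterates this norm was $b_k>\varepsilon$. The lower bound follows.

It remains to continue the run so that Assumption 4 holds throughout. After the iterations described by Theorem 4, use $H=\operatorname{diag}(I,0)$. By Lemma 4, $y$ remains equal to $1$, $d_u$ is bounded, and $K$ is uniformly positive definite. Since $|E(\tau)|\le C\tau^2$, each new value of $g$ is a convex combination of the previous value and a uniformly bounded number. Hence $g$ and $z$ stay bounded at all iterates and trial points. Assumption 4 holds with $\Omega=\mathbb R^3\times[-C,C]$. □

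Assertion (iii) concerns the algorithm as analyzed in [1]. The software described there also imposes a floor on $\mu$, which is of order $\varepsilon$ when the multipliers are bounded. With such a floor, Theorem 1 bounds the dependence on $\mu^0$ by a power of $1/\varepsilon$. The floor, introduced for numerical reasons, therefore matters in exact arithmetic as well.

The starting points in Theorem 4 are tuned to $\mu^0$ and $\beta$, so the theorem says nothing about typical runs. We leave open whether a fixed smooth problem can keep the rule (4) slow, under Assumptions 1 and 2, on an open set of starting points that does not depend on $\mu^0$.
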